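# A short proof of oracle correctness for seeded propagation by sink deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery orients a learned skeleton by applying local rules. Lyu, Turcan, Zhang and Wilder show that, given a conditional independence (CI) oracle, their Seeded Propagation Rules (SPR) are sound for compatible seeds and return the CPDAG when no seeds are given. The second claim rests on the completeness of Meek's rules, whose standard proof passes through chain graphs, chordality and join trees. We prove the whole theorem, completeness included, without these tools. They are replaced by one lemma about the vertices that can be sinks, proved by an induction that uses each of three rules once. We also give a short proof of the authors' comparison of collider and non-collider errors, correcting two of its asymptotic formulas.

## 1 Introduction

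CI relations determine a causal DAG only up to Markov equivalence. The equivalence class is summarized by its completed partially directed acyclic graph (CPDAG), in which an edge is directed exactly when all members agree on it. The PC algorithm [12] and its variants PC-stable [5] and CPC [11] compute the CPDAG by orienting colliders and then applying Meek's rules [10]. Lyu et al. [9] introduce SPR, which starts from externally supplied orientations, called seeds.

Their main guarantee [9, Theorem 5.1] has two parts. Soundness says that SPR adds only justified arrows, and it can be checked rule by rule. Completeness says that, without seeds, SPR returns the CPDAG. This part is harder, since each edge left undirected must be shown to take both directions in the class. The proof in [9] invokes it as a standard property of the rules. A full proof therefore consists of their argument together with Meek's.

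In this work, we prove completeness directly. To reverse an undirected edge, we delete any other vertex that is a sink of some equivalent DAG, and repeat. We show that when no such vertex remains, either endpoint of the edge can be made a sink. The only outside result we use is the Verma–Pearl description of Markov equivalence, which the earlier proofs also start from.

The paper contributes the following:

1. We prove [9, Theorem 5.1] at full strength, including a short proof that Meek's first three rules are complete.
2. We derive the error comparison of [9, Theorem 5.5] from a two-sided union bound, and give counterexamples where the printed formulas need correction.

## 2 Related Work

**Completeness of orientation rules.** Meek's proof [10, Theorem 3] uses five lemmas. The first shows that $a\to b-c$ forces $a\to c$, with four cases according to how $a\to b$ was obtained. The others show that the undirected part is chordal, import a join tree from Beeri et al. [2], and turn rooted join trees into orientations. Andersson et al. [1] also work with chain graphs having chordal components. Our proof needs neither the case analysis nor any description of the undirected part.

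**Edge reversals.** Chickering [4] shows that equivalent DAGs are connected by reversals of covered edges, that is, edges whose endpoints otherwise have the same parents. He uses this to verify a different algorithm, which labels the edges of a given DAG by comparing each vertex with its last parent. We borrow that comparison and a single covered reversal, but do not need the connectivity theorem.

**Sink deletion.** Dor and Tarsi [7] remove potential sinks to extend a partially directed graph to a DAG. Katz et al. [8, Lemma 1] note that attaching a sink keeps unorientable edges unorientable. Burkovskaya and Starkov [3, Lemmas 8 and 9] delete sinks outside a fixed pair of vertices to reach a minimal instance, as we do in Lemma B.3. What we add is Lemma B.2, which settles the minimal instance. It is modeled on Dirac's lemma that a chordal graph is complete or has two nonadjacent simplicial vertices [6], although it does not use that result.

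## 3 Preliminaries

**Notations.** Let $G$ be a DAG on a finite set $V$. We write $N[v]$ for $v$ together with its neighbors. A *sink* is a vertex without children, and a *clique* is a set of pairwise adjacent vertices. A PDAG may have both directed and undirected edges.

A triple $(a,b,c)$ of distinct vertices is *unshielded* if $b$ is adjacent to $a$ and $c$ while $a$ and $c$ are nonadjacent. Such a triple is a *collider* if $a\to b\leftarrow c$ in $G$, and a *non-collider* otherwise. We use both words only for unshielded triples.

**Markov equivalence.** The *pattern* of a DAG consists of its skeleton and its colliders. Two DAGs have the same d-separations if and only if they have the same pattern [13]. Let $[G]$ be the class of DAGs with the pattern of $G$. For a set $\mathcal K$ of seed arrows, let $[G]_{\mathcal K}$ consist of the members containing $\mathcal K$.

**Separator records.** For each nonadjacent pair $a,c$, skeleton search stores a nonempty family $\Sigma(a,c)$ of separating sets. The record is *correct* if each stored set d-separates its pair in $G$. The sets in [9] are also minimal, which we will not need. The record *certifies* an unshielded triple $(a,b,c)$ as a collider if no set in $\Sigma(a,c)$ contains $b$, and as a non-collider if all of them do.

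**Meek's rules.** An undirected edge $a-b$ is oriented as $a\to b$ in the following situations.

- **R1:** $c\to a$, and $(c,a,b)$ is a non-collider.
- **R2:** $a\to c\to b$.
- **R3:** $a-c\to b$ and $a-d\to b$, and $(c,a,d)$ is a non-collider.
- **R4:** $c\to d\to b$, $a$ is adjacent to $d$, and $(c,a,b)$ is a non-collider.

PC, PC-stable and CPC orient all certified colliders and then exhaust R1–R3, with or without R4. Once all colliders are oriented, any unshielded triple with an undirected edge is a non-collider. For this reason the rules are usually stated with "unshielded" in place of "non-collider."

## 4 Method

**The algorithm.** SPR Step 1 [9] starts from the skeleton with the seeds oriented. It repeats the following operations until nothing changes, rejecting any arrow that would close a directed cycle.

- **1.1** Orient $a-b$ as $a\to b$ if there is a directed path from $a$ to $b$.
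- **1.2** In an unshielded triple $a\to b-c$, orient $b\to c$ if it is a certified non-collider, and $c\to b$ if it is a certified collider.
- **1.3** Orient a certified collider $a-b-c$ as $a\to b\leftarrow c$.
- **1.4** Apply the Meek rules whose collider and non-collider premises are certified.

SPR schedules these operations using p-values. Our proof holds for every schedule.

**Derivable arrows.** It is convenient to drop from the rules every requirement that an edge be undirected. Let $D=D(G)$ be the smallest set of arrows that contains the arrows of all colliders, and that contains $a\to b$ whenever $a,b$ are adjacent and one of the following holds.

- **D1:** $c\to a$ is in $D$, and $(c,a,b)$ is a non-collider.
- **D2:** $a\to c$ and $c\to b$ are in $D$.
- **D3:** $c\to b$ and $d\to b$ are in $D$, and $(c,a,d)$ is a non-collider.

An edge is *open* if neither of its orientations is in $D$.

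**Possible sinks.** Let $S(G)$ be the set of vertices that are sinks of at least one member of $[G]$. We use three immediate facts.

- **F1:** $D(G)$ and $S(G)$ depend only on the pattern. In particular, a permutation of $V$ that preserves the pattern preserves both sets.
- **F2:** An edge of $G-s$ that is open in $G$ is open in $G-s$. Indeed, every derivation in $G-s$ is also a derivation in $G$.
- **F3:** If $s$ is a sink of $G$, then restoring $s$ as a sink to any member of $[G-s]$ gives a member of $[G]$. No cycle is created, and the colliders involving $s$ are those of $G$.

## 5 Theoretical Analysis

We first state the oracle theorem, and then turn to the model of noisy CI tests.

### 5.1 Correctness

**Theorem 5.1** (Lyu et al. [9, Theorem 5.1])**.** *Let $G$ be a causally sufficient DAG and $\mathcal K$ a set of seed arrows on its skeleton. Suppose that:*

1. *the distribution is Markov and faithful to $G$;*
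2. *skeleton search with a CI oracle returns the skeleton of $G$ and a correct record $\Sigma$;*
3. *$[G]_{\mathcal K}\neq\emptyset$;*
4. *propagation uses the operations of SPR Step 1.*

*Then the following hold.*

*(a) At every stage, every DAG in $[G]_{\mathcal K}$ contains all current arrows and satisfies all recorded separations. The procedure ends with an acyclic PDAG that has the skeleton of $G$, contains $\mathcal K$, and has exactly the colliders certified by $\Sigma$.*

*(b) If $\mathcal K=\emptyset$, the output is the CPDAG of $G$. It equals the result of orienting colliders first and then closing under Meek's rules, and hence the output of PC, PC-stable and CPC.*

The proof is in Appendix B.

### 5.2 Collider and non-collider errors

**The level-wise model.** Fix an unshielded triple $(X,Z,Y)$, and let $M=|V|-2$. Among the conditioning sets of size $\ell\ge1$, there are $m=\binom{M-1}{\ell-1}$ that contain $Z$ and $n=\binom{M-1}{\ell}$ that omit it. In the model of [9], $Z$ alone controls separation. The separators are the former $m$ sets if the triple is a non-collider, and the latter $n$ sets if it is a collider.

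Tests are independent. They accept a separator with probability $1-\beta$ and a non-separator with probability $\alpha$, where $0<\alpha,\beta<1$. PC classifies the triple by the first accepted set in a uniformly random order. CPC classifies it only if some set is accepted and all accepted sets agree about $Z$.

Let $\mathcal R_\ell$ be the probability of calling a non-collider a collider, divided by the probability of the opposite mistake. Both probabilities are conditional on reaching level $\ell$. This is the ratio computed in [9], where the probability of reaching that level is cancelled.

**Theorem 5.2** (corrected form of [9, Theorem 5.5])**.** *Fix $\ell\geq1$, and let $M\to\infty$ with $\alpha,\beta=o(1/M)$. Then*

$$
\mathcal R_\ell^{\mathrm{CPC}}=\beta^{m-n}\,\frac{1-(1-\alpha)^n}{1-(1-\alpha)^m},
\qquad
\mathcal R_\ell^{\mathrm{PC}}\sim\frac{n(n+1)}{m(m+1)},
$$

*and both ratios exceed $1$ for large $M$. If $\ell\ge2$, then $\mathcal R_\ell^{\mathrm{PC}}\sim((M-\ell)/\ell)^2$. If $n\alpha\to0$, then $\mathcal R_\ell^{\mathrm{CPC}}\sim\beta^{m-n}(M-\ell)/\ell$.*

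The proof is in Appendix C.

**Remark 5.3.** The last two formulas appear in [9] without their side conditions, and the CPC formula is given there with additive error $o(1/M)$. Appendix C shows that these stronger forms are false. The conclusion that both ratios exceed $1$ is unaffected.

## A Limitations

Theorem 5.1 has the same scope as the result in [9]. It does not cover incompatible seeds or the optional least-conflict and vote-completion stages. For nonempty seed sets it asserts soundness only. Completeness with seeds is a separate theorem of Meek [10, Theorem 4], which we neither use nor reprove.

## B Proofs for 5.1

**Lemma B.1 (Soundness).** *A correct record certifies every unshielded triple with its true type. Moreover, if $H\in[G]$ contains the arrows in the premise of any of 1.1–1.4, R1–R4 or D1–D3, then it contains the conclusion. In particular, every member of $[G]$ contains $D(G)$.*

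*Proof.* For an unshielded triple $(a,b,c)$, a set that d-separates $a$ and $c$ must block the path $a,b,c$. It therefore omits $b$ if the triple is a collider, and contains $b$ otherwise.

Rules that orient a collider are sound because $H$ has the pattern of $G$. Rules 1.1, R2 and D2 are sound because $H$ is acyclic. For the rest, note that the middle vertex of a non-collider points to at least one of its ends. This gives R1, D1 and the non-collider case of 1.2. In R3, R4 and D3, each end of the non-collider is $b$ or has a directed path to $b$. Hence $a$ is an ancestor of $b$, and $a\to b$ is in $H$. ∎

**Lemma B.2 (Possible sinks).** *Suppose that $S(G)$ is a clique. If $s\in S(G)$ and the edge $ts$ is open, then $t\in S(G)$.*

*Proof.* We induct on $|V|$; the statement is vacuous for one vertex. By F1 we may assume that $s$ is a sink of $G$. Put $S'=S(G-s)$, which is nonempty.

For each $x\in S'$, F3 gives a DAG $H_x\in[G]$ in which $s$ is a sink and $x$ has no child except possibly $s$. The vertices $x$ and $s$ are adjacent, since otherwise they would be nonadjacent members of $S(G)$. Thus $S'\subseteq N[s]$. In $H_x$ we have $x\to s$, and every other edge at $x$ points into $x$. By Lemma B.1, each edge that is not open lies in $D$ with the direction it has in $H_x$.

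*Step 1: $N[s]\subseteq N[x]$ for every $x\in S'$.* Suppose that $z\in N[s]\setminus N[x]$. Then $(z,s,x)$ is a collider, so $z\to s$ and $x\to s$ are in $D$. The open edge $ts$ belongs to no collider, so $t$ is distinct from and adjacent to both $z$ and $x$. Since $t\to x$ in $H_x$, the triple $(z,t,x)$ is a non-collider. Now D3 puts $t\to s$ in $D$, a contradiction.

Since $S'\subseteq N[s]$, Step 1 shows that $S'$ is a clique. The induction hypothesis for $G-s$, together with F2, gives

$$
x\in S',\quad u\ne s,\quad ux\text{ open}\quad\Longrightarrow\quad u\in S'. \tag{$*$}
$$

*Step 2: if $x\in S'$ and $xs$ is open, then exchanging $x$ and $s$ preserves the pattern.* Suppose that $w\in N[x]\setminus N[s]$. Then $w\notin S'$, so $w\to x$ is in $D$ by $(*)$. The triple $(w,x,s)$ is a non-collider, so D1 puts $x\to s$ in $D$, a contradiction. Hence $N[x]=N[s]$. Exchanging the labels $x$ and $s$ in $H_x$ therefore only reverses the edge $x\to s$, and this edge lies in no unshielded triple.

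*Step 3: $t\in S'$.* Suppose not, and take any $x\in S'$. Then $t$ is adjacent to $x$ by Step 1, and $t\to x$ is in $D$ by $(*)$. If $xs$ is open, Step 2 and F1 put $t\to s$ in $D$. Otherwise $x\to s$ is in $D$, and D2 puts $t\to s$ in $D$. Both cases contradict the openness of $ts$.

We can now apply Step 2 with $x=t$. Exchanging $t$ and $s$ preserves the pattern, so $t\in S(G)$ by F1. ∎

**Lemma B.3 (Reversibility).** *Every open edge $ab$ takes both directions in $[G]$.*

*Proof.* We induct on $|V|$. If $S(G)\subseteq\{a,b\}$, then $S(G)$ is a nonempty clique, and by Lemma B.2 it contains both $a$ and $b$. A member with sink $a$ and a member with sink $b$ give the two directions.

Otherwise take $s\in S(G)\setminus\{a,b\}$, and assume by F1 that $s$ is a sink of $G$. By F2 and induction, $ab$ takes both directions in $[G-s]$. Restore $s$ using F3. ∎

**Proof of Theorem 5.1.** *(a)* Fix any $H\in[G]_{\mathcal K}$. It contains the seeds, so by Lemma B.1 it contains each successive arrow that SPR proposes. Hence the current graph is always acyclic, and no proposal is rejected. Since $H$ has the d-separations of $G$, it satisfies $\Sigma$.

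Each operation only directs undirected edges, so the procedure terminates with the skeleton and seeds intact. At termination every collider is oriented, since otherwise 1.2 or 1.3 would apply. No other collider appears, since all arrows lie in $H$.

*(b)* By Lemma B.1, PC, PC-stable and CPC begin by orienting exactly the colliders, and CPC finds no ambiguous triple. Let $P$ be the output of any of these algorithms, or of SPR without seeds. In each case $P$ contains all colliders and admits no further application of R1–R3. By Lemma B.1, its arrows lie in every member of $[G]$.

We check that $P$ is closed under D1–D3. If one of their premises holds in $P$ but $a\to b$ is missing, then $a-b$ is undirected, because soundness excludes $b\to a$. For D1 and D2 this is impossible, as R1 or R2 would apply. For D3, closure under R2 excludes $a\to c$ and $a\to d$. Closure under D1 then excludes $d\to a$ and $c\to a$. Thus $a-c$ and $a-d$ are undirected and R3 applies, again a contradiction.

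It follows that $P$ contains $D(G)$. Every undirected edge of $P$ is therefore open, and takes both directions in $[G]$ by Lemma B.3. So $P$ is the CPDAG of $G$ for all four algorithms. ∎

## C Proofs for 5.2

**Lemma C.1 (First accepted set).** *Consider a level with $p$ separators and $q$ non-separators, and put $\mu=q\alpha/(p+1)$. Let $e(p,q)$ be the probability that some set is accepted and the first accepted set is a non-separator. Then*

$$
\mu(1-\mu)\le e(p,q)\le\frac{\mu}{1-\beta}.
$$

*Proof.* Draw all test outcomes in advance. The number of separators preceding a given non-separator is uniform on $\{0,\dots,p\}$. That non-separator is accepted, with all earlier separators rejected, with probability $\alpha(1+\beta+\dots+\beta^p)/(p+1)$. Summing over the $q$ non-separators gives the upper bound.

Let $A_i$ be the event that the $i$th non-separator is accepted and precedes all separators. Each $A_i$ implies the event in question, so

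$$
e(p,q)\ge\sum_i\Pr(A_i)-\sum_{i<j}\Pr(A_i\cap A_j)
=\mu-\binom q2\frac{2\alpha^2}{(p+1)(p+2)}\ge\mu-\mu^2. \qquad\blacksquare
$$

**Proof of Theorem 5.2.** The numerator of $\mathcal R_\ell$ corresponds to $(p,q)=(m,n)$, and the denominator to $(p,q)=(n,m)$. Note that $n/m=(M-\ell)/\ell\to\infty$.

CPC errs exactly when it rejects all separators and accepts some non-separator. This has probability $\beta^p(1-(1-\alpha)^q)$, which gives the exact formula. Both of its factors exceed $1$ when $n>m$. If $n\alpha\to0$, the second factor is asymptotic to $n/m$.

For PC, both values of $\mu$ are at most $M\alpha\to0$. Lemma C.1 gives

$$
\mathcal R_\ell^{\mathrm{PC}}=\frac{e(m,n)}{e(n,m)}\sim\frac{n\alpha/(m+1)}{m\alpha/(n+1)}=\frac{n(n+1)}{m(m+1)}\longrightarrow\infty.
$$

If $\ell\ge2$, then $m\to\infty$, and this is asymptotic to $(n/m)^2$. ∎

**Counterexamples for Remark 5.3.**

- For $\ell=1$ we have $m=1$ and $n=M-1$. Hence $\mathcal R_1^{\mathrm{PC}}\sim M^2/2$, which is half the printed value.
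- For $\ell=1$ and $\alpha=\beta=M^{-2}$, we have $\mathcal R_1^{\mathrm{CPC}}=\beta^{1-n}\sum_{j=0}^{n-1}(1-\alpha)^j$. For $M\ge3$ this falls short of $\beta^{1-n}n$ by at least $\alpha\beta^{1-n}=M^{2M-6}$, so the additive error is not $o(1/M)$.
- For $\ell=2$ and $\alpha=M^{-3/2}$, the second factor of $\mathcal R_2^{\mathrm{CPC}}$ is asymptotic to $\sqrt M$, while $n/m\sim M/2$. Thus $\alpha=o(1/M)$ alone does not give the CPC formula even up to a factor $1+o(1)$.
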